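# The Worst Start of the Conjugate Gradient Method for a Given Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conjugate gradient method, continued with exact line searches from an arbitrary first direction, need not terminate on a positive definite quadratic. For every Hessian of order $n\ge3$ and condition number $\kappa\ge2$, we determine within an absolute constant factor the asymptotic number of steps per digit required by the worst start. The second smallest eigenvalue decides whether acceleration survives. A bound of order $\sqrt\kappa$ holds for all starts exactly when $\lambda_2$ is at least of order $\sqrt{\lambda_1\lambda_n}\log\kappa$, and the steepest descent bound of Crowder and Wolfe has the right order exactly when $\lambda_2/\lambda_1$ is bounded. The best bound in terms of $\lambda_1,\lambda_2,\lambda_n$ is found with an additive error $O(\log\kappa)$. The same worst case governs the unrestarted Hestenes–Stiefel method, with the standard start, on strongly convex $C^2$ functions having the given Hessian at the minimizer.

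## Introduction

The method of conjugate gradients [1] minimizes a positive definite quadratic in finitely many steps when its first direction is the negative gradient. Crowder and Wolfe [2] showed that another first direction can make convergence merely linear: for the Hessian $\operatorname{diag}(0.1,1,1)$ they found a start from which every step multiplies the function by $9/25$. They also proved that the steepest descent bound holds for every start, so that asymptotically at most $\kappa/4$ steps reduce the function by a factor $e$. With the standard start, the Chebyshev bound gives $\sqrt\kappa/4$. We ask how far their bound can be improved for a given matrix.

Powell [3] proved that a run on a quadratic either terminates or converges only linearly, and Yuan [4] gave a further analysis with an upper bound on the rate. For the related eigenvalue iteration, the bounds of [5, 6] improve on steepest descent by constant factors. Knyazev and Lashuk [7] force the steepest descent rate by changing a preconditioner at every step, and Das Gupta et al. [8] bound nonlinear versions over all smooth strongly convex functions. The closest lower bound is that of Kuruzov, Dorofeev and Gasnikov [9]. They show that the plane-search form of the method can need of order $\kappa$ steps per digit, and that it fails to be accelerated even on smooth functions that are quadratic near the minimizer. These lower bounds choose a problem to suit the condition number. Here the whole Hessian is prescribed.

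We first translate the question into an extremal problem about unions of intervals. The tools for this step are borrowed. The isospectral matrices of Lemma 1 are of the kind used for the discrete Neumann system [10], and the functions in Lemma 2 are the Baker–Akhiezer functions of finite-gap Jacobi matrices [11]. Intervals enter the study of perturbed conjugate gradient recurrences in [12], and the use of Green functions for convergence factors is surveyed in [13]. Our contribution is the solution of the extremal problem, with matching examples for every spectrum.

## Method of conjugate gradients

Write $g_k=\nabla f(x_k)$. A *start* is a point $x_0$ and a direction $d_0\ne0$; it is *standard* if $d_0=-g_0$. The *continued* method is

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+s_kd_k, \tag{1}$$

where $t_k$ minimizes $f$ along the line and

$$s_k=g_{k+1}^T(g_{k+1}-g_k)/d_k^T(g_{k+1}-g_k). \tag{2}$$

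It terminates if a gradient vanishes. Arithmetic is exact. Except in Theorem 3, $f$ is the quadratic $q(x)=\frac12x^TQx$, with $Q$ symmetric and positive definite, and we use the coefficients in the form

$$t_k=-g_k^Td_k/d_k^TQd_k,\qquad s_k=g_{k+1}^TQd_k/d_k^TQd_k. \tag{3}$$

Put $\gamma_k=g_k^Tg_k$. For $k\ge1$ we have $g_k^Td_{k-1}=0$ and $d_k^TQd_{k-1}=0$, so $g_{k+1}$ is orthogonal to both $d_k$ and $d_{k-1}$. Hence

$$g_k^Td_k=-\gamma_k,\qquad g_k^Tg_{k+1}=0,\qquad s_k=\gamma_{k+1}/\gamma_k. \tag{4}$$

Call a run *regular* if (4) also holds for $k=0$. Every run becomes regular when its first step is discarded.

For a regular run let $F_k=g_k^TQ^{-1}g_k=2q(x_k)$ and $\delta_k=t_k\gamma_k>0$. Since $g_{k+1}-g_k=\delta_kQd_k/\gamma_k$,

$$g_k^TQ^{-1}g_{k+1}=F_{k+1},\qquad \delta_k=F_k-F_{k+1}. \tag{5}$$

Multiplying $g_k/\gamma_k=d_{k-1}/\gamma_{k-1}-d_k/\gamma_k$ by $Q$ gives, for $k\ge1$,

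$$\frac{g_{k-1}}{\delta_{k-1}}+\frac{g_{k+1}}{\delta_k}=\frac{(\alpha_k-Q)g_k}{\gamma_k},\qquad \alpha_k=\frac{\gamma_k}{\delta_{k-1}}+\frac{\gamma_k}{\delta_k}. \tag{6}$$

## The problem

Let $n\ge3$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$ with multiplicity, and put $\kappa=\lambda_n/\lambda_1$. The *cost* of a nonterminating run is

$$\tau=\lim_{k\to\infty}\frac{k}{\log(1/q(x_k))},$$

the number of steps per reduction by a factor $e$. The limit exists by Lemma 2 below. A terminating run has cost $0$. We want

$$N(Q)=\text{the supremum of }\tau\text{ over all starts}.$$

For $0<u<v$ define a mean of $u$ and $v$ by the ratio of complete elliptic integrals

$$m(u,v)=\int_u^v\frac{t\,dt}{\sqrt{t(t-u)(v-t)}}\Bigg/\int_u^v\frac{dt}{\sqrt{t(t-u)(v-t)}}, \tag{7}$$

and put $m(u,u)=u$. We shall see that $m(u,v)\asymp v/\log(ev/u)$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ always conceal absolute constants, independent in particular of $n$.

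**Theorem 1.** *Let $m=m(\lambda_1,\lambda_2)$. For every $Q$,*

$$\frac{\lambda_n-10\lambda_2}{8m}\;\le\;N(Q)\;\le\;\max\left\{\sqrt{\frac\kappa8},\ \frac{\lambda_n+3\lambda_2}{8m}\right\}.$$

*If $\lambda_{n-1}=\lambda_n$, then also $N(Q)\ge\sqrt{\kappa/8}-\frac12$, and consequently*

$$N(Q)=\max\left\{\sqrt{\kappa/8},\ \lambda_n/(8m)\right\}+O\big(\log(e\lambda_2/\lambda_1)\big).$$

Every triple $\lambda_1,\lambda_2,\lambda_n$ occurs in a matrix of order four whose largest eigenvalue is repeated. Thus no bound in terms of these three numbers can improve on Theorem 1 by more than the additive error.

The other eigenvalues enter as follows. Put $w_j=\lambda_n-\lambda_{j+1}+\lambda_j$ and

$$T_1=\frac{\lambda_n}{\lambda_2}\log\frac{e\lambda_2}{\lambda_1},\qquad
T_j=\sqrt{\frac{\kappa\lambda_j}{\lambda_{j+1}}}\;\frac{\log(e\lambda_{j+1}/\lambda_j)}{\log(e\lambda_n/w_j)}\quad(2\le j<n).$$

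**Theorem 2.** *For every $Q$ with $\kappa\ge2$, we have $N(Q)\asymp\max_{1\le j<n}T_j$. This order is attained by a run in the span of at most four eigenvectors.*

Since $T_j\lesssim\sqrt\kappa$ for $j\ge2$, we have $N(Q)\lesssim\sqrt\kappa$ exactly when $T_1\lesssim\sqrt\kappa$, that is, when

$$\lambda_2\gtrsim\sqrt{\lambda_1\lambda_n}\,\log\kappa .$$

Similarly, $N(Q)\asymp\kappa$ exactly when $\lambda_2\lesssim\lambda_1$. Multiplicities, which the standard method ignores, can change the order:

| Eigenvalues | $N(Q)$ as $\kappa\to\infty$ |
|---|---|
| $1,\ \kappa,\ \kappa$ | $\sqrt{\kappa/8}+O(1)$ |
| $1,\ 1,\ \kappa$ | $\kappa/8+O(1)$ |
| $1,\ \kappa^{2/3},\ \kappa$ | of order $\kappa^{1/3}\log\kappa$ |
| $1,\ \kappa^{2/3},\ \kappa^{2/3},\ \kappa$ | of order $\kappa^{1/2}$ |

Crowder and Wolfe regarded a nonstandard start on a quadratic as a model for a standard start on a nonlinear function. For worst-case rates the model is exact.

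**Theorem 3.** *Let $\kappa>1$.*

*(a) If $f$ is strongly convex and $C^2$ on $\mathbb R^n$, with Hessian $Q$ at its minimizer $x^*$, then every nonterminating run of (1), (2) from a standard start satisfies*

$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le e^{-1/N(Q)}.$$

*(b) Let a nonterminating run on $q$ and a number $0<\epsilon<\lambda_1$ be given. There is a $C^\infty$ function $f$, equal to $q$ near $0$ and with $\|\nabla^2f-Q\|\le\epsilon$ everywhere, on which some standard start leads after finitely many steps into a scaled copy of the given run.*

## Reduction: The cost is determined by a set of intervals

For a regular run, and as long as $g_k\ne0$, set

$$B_k=(g_kg_{k+1}^T+g_{k+1}g_k^T)/\delta_k,\qquad M_k=Q+2B_k.$$

Given numbers $\mu_1\le\dots\le\mu_n$, define

$$\xi(t)=\#\{i:\mu_i\le t\}-\#\{i:\lambda_i\le t\}.$$

Call the list $\mu$ *admissible* if its members are positive, have the same sum and product as the $\lambda_i$, and give $|\xi|\le1$. The conditions on the sum and product say that

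$$\int\xi(t)\,dt=0,\qquad\int\xi(t)\,\frac{dt}t=0. \tag{8}$$

**Lemma 1.** *The matrices $M_k$ of a regular run all have the same eigenvalues, and these form an admissible list. Every admissible list other than $\lambda$ arises from a nonterminating regular run.*

*Proof.* Let $H=I-2g_kg_k^T/\gamma_k$. By (6), $g_k$ is an eigenvector of $Q+B_{k-1}+B_k$, so this matrix commutes with $H$. By (4), conjugation by $H$ changes the signs of $B_{k-1}$ and $B_k$. Hence $HM_{k-1}H=M_k$. The trace is that of $Q$, again by (4).

Put

$$A_k(z)=g_k^T(Q-z)^{-1}g_k,\qquad W_k(z)=1+\frac2{\delta_k}\,g_k^T(Q-z)^{-1}g_{k+1}.$$

The determinant formula for a change of rank two gives

$$\Delta(z):=\prod_i\frac{\mu_i-z}{\lambda_i-z}=W_k^2-\frac{4A_kA_{k+1}}{\delta_k^2}. \tag{9}$$

By (5), $W_k(0)=(F_k+F_{k+1})/\delta_k$, so $\Delta(0)=1$ and the products agree. Since $B_k$ has at most one eigenvalue of each sign, $\mu_i\le\lambda_{i+1}$ and $\lambda_i\le\mu_{i+1}$; equivalently, $|\xi|\le1$. In particular $\mu_2>0$, and the product gives $\mu_1>0$.

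For the converse we use the following fact [14, Section 4.3]. If a symmetric matrix has eigenvalues $a_i$, and $a_1\le\nu_1\le a_2\le\dots\le a_n\le\nu_n$, then adding a suitable $pp^T$ produces the eigenvalues $\nu_i$. The numbers $\nu_i=\max(\lambda_i,\mu_i)$ interlace both lists in this way. Hence some matrix $Q+pp^T-p'p'^T$ has eigenvalues $\mu$.

Equality of the traces gives $\|p\|=\|p'\|$. The matrix is therefore $Q+2(yy'^T+y'y^T)$, where $y=(p+p')/2$ and $y'=(p-p')/2$ are orthogonal. They are nonzero because $\mu\ne\lambda$. Let

$$A=y^TQ^{-1}y,\qquad C=y^TQ^{-1}y',\qquad D=y'^TQ^{-1}y'.$$

Equality of the determinants gives $(1+2C)^2-4AD=1$, so $C=AD-C^2>0$. Take

$$\delta_0=C/D,\qquad g_0=y,\qquad g_1=\delta_0y',\qquad d_0=(\gamma_0/\delta_0)\,Q^{-1}(g_1-g_0).$$

Then $g_1^Td_0=0$ and $g_0^Td_0=-\gamma_0$. Thus $(Q^{-1}g_0,d_0)$ starts a regular run with the required $M_0$. If this run terminated, its last $B_k$ would vanish, giving $\mu=\lambda$. ∎

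Let $E$ be the closure of $\{\xi\ne0\}$, a finite union of intervals in $(0,\infty)$. Let $G_E(z)$ be the Green function of its complement with pole at infinity. This function is continuous, zero on $E$, harmonic elsewhere, and equal to $\log|z|+O(1)$ at infinity. Enlarging $E$ decreases $G_E$. We use the maximum principle in the form that permits finitely many exceptional boundary points for a subharmonic function bounded above [15].

**Lemma 2.** *For a nonterminating regular run, $E$ is nonempty and $\tau=1/(2G_E(0))$.*

*Proof.* The function

$$S(z)=\exp\Big(-\frac12\int\frac{\xi(t)\,dt}{t-z}\Big)$$

is analytic off $E$ and satisfies $S^2=\Delta$. By (8), $S(0)=1$ and $S=1+O(z^{-2})$ at infinity. At all but finitely many points of $E$ we have $\Delta<0$, so the boundary values of $S$ are purely imaginary there.

With $\chi(z)=\det(Q-z)$, define

$$\psi_0^\pm=\chi A_0,\qquad \psi_{k+1}^\pm=\psi_k^\pm\,\frac{\delta_k(W_k\mp S)}{2A_k}.$$

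Equation (9) gives

$$\psi_k^+\psi_k^-=\chi^2A_0A_k,\qquad \psi_{k-1}^\pm=\psi_k^\pm\,\frac{\delta_{k-1}(W_{k-1}\pm S)}{2A_k}.$$

Multiplying (6) by $g_k^T(Q-z)^{-1}$ gives $W_{k-1}+W_k=2(\alpha_k-z)A_k/\gamma_k$. Therefore

$$\psi_{k-1}^\pm/\delta_{k-1}+\psi_{k+1}^\pm/\delta_k=(\alpha_k-z)\,\psi_k^\pm/\gamma_k.$$

Now $\chi A_0$, $\chi W_0$ and $(\chi S)^2$ are polynomials. Hence $\psi_0^\pm$ and $\psi_1^\pm$ are analytic off $E$ and bounded on bounded sets. By the last recurrence, so is every $\psi_k^\pm$.

At infinity $A_k\sim-\gamma_k/z$, and $W_k=1+O(z^{-2})$ by (4). This and (5) give

$$\psi_k^\pm(z)=O(|z|^{n-1\mp k}),\qquad \psi_k^+(0)=\chi(0)F_k,\qquad \psi_k^-(0)=\chi(0)F_0.$$

If $E$ were empty, Liouville's theorem would give $F_n=0$. So $E$ is nonempty.

At all but finitely many points of $E$, the boundary values of $\psi_k^+$ and $\psi_k^-$ are complex conjugates. There

$$|\psi_k^\pm|^2=|\chi^2A_0A_k|\le CF_k,$$

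with $C$ independent of $k$, because $\chi(z)(Q-z)^{-1}$ is a matrix polynomial and $\gamma_k\le\lambda_nF_k$. Apply the maximum principle to $\log|\psi_k^\pm|-(n-1\mp k)G_E$ and evaluate at $0$. With another constant $C'$ independent of $k$,

$$F_k\le C'\sqrt{F_k}\,e^{-kG_E(0)},\qquad F_0\le C'\sqrt{F_k}\,e^{kG_E(0)}.$$

Thus $F_ke^{2kG_E(0)}$ stays between two positive constants. ∎

Write $\tau(E)=1/(2G_E(0))$; it increases with $E$. For one interval, $G_{[a,b]}(0)=\log\frac{y+1}{y-1}$ with $y=\sqrt{b/a}$, so

$$\tfrac14\big(\sqrt{b/a}-1\big)\le\tau([a,b])\le\tfrac14\sqrt{b/a}. \tag{10}$$

For $E=[a,u]\cup[v,b]$ with $0\le a<u\le v<b$, put

$$\omega(t)=|(t-a)(t-u)(t-v)(t-b)|^{-1/2},\qquad c=\int_u^vt\,\omega\,dt\Big/\int_u^v\omega\,dt,$$

with $c=u$ if $u=v$. The classical formulas [16] state that the Riesz measure $\frac1{2\pi}\nabla^2G_E$ has density $|t-c|\,\omega(t)/\pi$ on $E$, where $\nabla^2$ is here the Laplacian, and that

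$$G_E(0)=\int_0^a(c-t)\,\omega(t)\,dt. \tag{11}$$

We need two properties of the mean (7). Its measure is invariant under $t\mapsto uv/t$, so $m(u,v)$ is an average of $(t+uv/t)/2$, and $m(u,v)\ge\sqrt{uv}$. Also, the substitution $t=u\sin^2\theta+v\cos^2\theta$ gives

$$\frac{m(u,v)}v=\int_0^{\pi/2}\Big(\frac uv\sin^2\theta+\cos^2\theta\Big)^{1/2}d\theta\Bigg/\int_0^{\pi/2}\Big(\frac uv\sin^2\theta+\cos^2\theta\Big)^{-1/2}d\theta.$$

Thus $m(u,v)/v$ decreases as $v$ increases. The numerator is $\asymp1$ and the denominator is $\asymp\log(ev/u)$, which gives the estimate of $m$ stated earlier.

**Lemma 3.** *Let $E=[a,u]\cup[v,b]$ with $0<a<u\le v<b$. Then*

$$G_E(0)\ge2\,m(u,v)\sqrt{a/(uvb)}. \tag{12}$$

*If $a\le u/2$, then, with $L=\log(ev/u)$ and $\ell=\log(eb/(b-v))$,*

$$\tau(E)\asymp\sqrt{ub/(av)}\,\big(1+L/\ell\big). \tag{13}$$

*Proof.* Let $E_0=[0,u]\cup[v,b]$, and let $c_0$ be its value of $c$. The weight defining $c_0$ is that of (7) times the increasing function $(b-t)^{-1/2}$. Hence $c_0\ge m(u,v)\ge\sqrt{uv}$. For $0<t<u$,

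$$\frac{c_0-t}{\sqrt{(u-t)(v-t)}}\ge\frac{c_0-t}{\sqrt{uv}-t}\ge\frac{m(u,v)}{\sqrt{uv}}.$$

So the Riesz density of $G_{E_0}$ on $(0,u)$ is at least $\beta/(\pi\sqrt t)$, where $\beta=m(u,v)/\sqrt{uvb}$.

The function $\operatorname{Re}\sqrt{-z}$ has Riesz density $1/(2\pi\sqrt t)$ on $(0,\infty)$. It follows that

$$U(z)=G_{E_0}(z)+2\beta\operatorname{Re}\big(\sqrt{a-z}-\sqrt{-z}\big)$$

has nonnegative Riesz measure and is subharmonic. It vanishes on $E$ and equals $\log|z|+O(1)$ at infinity. Hence $G_E(0)\ge U(0)=2\beta\sqrt a$, which is (12).

If $a\le u/2$, then (11) gives $G_E(0)\asymp c\sqrt{a/(uvb)}$. It remains to show that $c\asymp v\ell/(L+\ell)$. For $v\le4u$ both sides are $\asymp v$. For $v>4u$, split the integrals at $v/2$.

On $(u,v/2)$ we have $\omega\asymp(t(t-u)vb)^{-1/2}$. The integrals of $\omega$ and $t\omega$ are therefore $\asymp L/\sqrt{vb}$ and $\asymp v/\sqrt{vb}$.

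On $(v/2,v)$ we have $\omega\asymp v^{-1}((v-t)(b-t))^{-1/2}$. Its integral is $\asymp v^{-1}\operatorname{arsinh}\sqrt{v/(2(b-v))}\asymp\ell/\sqrt{vb}$, and that of $t\omega$ is $\asymp v\ell/\sqrt{vb}$. Adding the two parts and dividing gives the estimate of $c$. ∎

## Example: Slow starts in three and four variables

A run started in the span of some eigenvectors remains there. We may therefore apply Lemmas 1 and 2 to any three or four of the eigenvalues. In each example $\mu$ has a double entry, at which $\xi$ jumps from $-1$ to $+1$ without opening a gap in $E$.

**Example I.** Suppose $\lambda_2<\lambda_n$, and use $\lambda_1,\lambda_2,\lambda_n$. The list $(a,h,h)$ has the right sum and product if $a=\lambda_1+\lambda_2+\lambda_n-2h$ and

$$h^2(\lambda_1+\lambda_2+\lambda_n-2h)-\lambda_1\lambda_2\lambda_n=0. \tag{14}$$

The left side is positive at $h=(\lambda_2+\lambda_n)/2$ and negative at $h=\lambda_n$. A root between these points gives $0<a<\lambda_1$ and $a<4\lambda_1\lambda_2/\lambda_n$. On the four intervals between $a,\lambda_1,\lambda_2,h,\lambda_n$, the function $\xi$ equals $1,0,-1,1$. The list is admissible, and

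$$E=[a,\lambda_1]\cup[\lambda_2,\lambda_n].$$

Let $\epsilon=\lambda_2/\lambda_n<1/10$, so that $a<4\epsilon\lambda_1$. On $(\lambda_1,\lambda_2)$, the ratio of $\sqrt{\lambda_n}\,\omega$ to the weight in (7) lies between $1$ and $(1-4\epsilon)^{-1}$. Hence $c\le m/(1-4\epsilon)$, and (11) gives

$$G_E(0)\le\frac{2c\sqrt a}{\sqrt{(\lambda_1-a)(\lambda_2-a)(\lambda_n-a)}}\le\frac{4m}{\lambda_n}(1-4\epsilon)^{-5/2}.$$

Since $(1-4\epsilon)^{5/2}\ge1-10\epsilon$, the cost is at least $(\lambda_n-10\lambda_2)/(8m)$. This is the first lower bound of Theorem 1, which is trivial when $\epsilon\ge1/10$.

**Example II.** Put $u=\lambda_{n-1}$, suppose $\lambda_1<u$, and use $\lambda_1,u,\lambda_n$. Take the list $(h,h,b)$, with $b=\lambda_1+u+\lambda_n-2h$. The expression $h^2b-\lambda_1u\lambda_n$ is negative at $h=\lambda_1$ and positive at $h=\sqrt{\lambda_1u}$. A root between these points gives $b>\lambda_n+(\sqrt u-\sqrt{\lambda_1})^2$. Between $\lambda_1,h,u,\lambda_n,b$, the function $\xi$ equals $-1,1,0,-1$, and

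$$E=[\lambda_1,\lambda_{n-1}]\cup[\lambda_n,b].$$

If $\lambda_{n-1}=\lambda_n$, then $E=[\lambda_1,b]$ and $b/\lambda_1>2\kappa-2\sqrt\kappa+1\ge(\sqrt{2\kappa}-1)^2$. By (10) the cost is at least $\sqrt{\kappa/8}-\frac12$. This is the second lower bound of Theorem 1, which is trivial when $\kappa=1$.

For $Q=\operatorname{diag}(0.1,1,1)$ we obtain $\mu=(\frac14,\frac14,\frac85)$ and $E=[0.1,1.6]$. The resulting factor $e^{-1/\tau}=9/25$ is that of [2].

**Example III.** Let $u=\lambda_j$ and $v=\lambda_{j+1}$, with $j\ge2$. Suppose that

$$uv>4\lambda_1\lambda_n,\qquad\lambda_n\ge u+v,$$

and use $\lambda_1,u,v,\lambda_n$. The list $(h,h,h',h')$ has the right sum and product if $h$ and $h'$ are the roots of

$$P(x)=\Pi-x(\Sigma-x),\qquad \Sigma=\tfrac12(\lambda_1+u+v+\lambda_n),\quad\Pi=\sqrt{\lambda_1uv\lambda_n}.$$

The assumptions give $2\lambda_1\lambda_n<\Pi<uv/2$, as well as $\Sigma-\lambda_1<\lambda_n$ and $\Sigma-u>v$. Hence $P(\lambda_1)>0>P(u)$. One root $h$ lies in $(\lambda_1,u)$, and $h'=\Sigma-h$ lies in $(v,\lambda_n)$. The successive values of $\xi$ are $-1,1,0,-1,1$, and

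$$E=[\lambda_1,\lambda_j]\cup[\lambda_{j+1},\lambda_n].$$

## Theorem: Three eigenvalues bound the cost of every start

We now prove the upper bound of Theorem 1. Take a nonterminating regular run and put $b=\max(\mu_n,\lambda_n)$. We have $\xi=-1$ on $(\lambda_n,b)$, and the value $+1$ occurs only in $(0,\lambda_n)$. By (8),

$$b-\lambda_n\le\operatorname{length}\{\xi=1\}\le\lambda_n. \tag{15}$$

The argument depends on the position of $\mu_1$.

1) $\mu_1\ge\lambda_1$. Then $E\subset[\lambda_1,2\lambda_n]$, and (10) gives $\tau\le\sqrt{\kappa/8}$.

2) $\mu_1<\lambda_1$. Put $a=\mu_1$ and $v=\min(\mu_2,\lambda_2)$. Between $a,\lambda_1,v,\lambda_2$, the function $\xi$ equals $1,0,1$, so

$$E\subset[a,\lambda_1]\cup[v,b].$$

Here $v<b$, since $\xi$ must be negative somewhere. The second equation of (8) reads

$$\log\frac{\lambda_1\lambda_2}{av}=\log\frac b{\lambda_n}-\int_{\lambda_2}^{\lambda_n}\xi\,\frac{dt}t, \tag{16}$$

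and the first gives $-\int_{\lambda_2}^{\lambda_n}\xi\,dt\le\lambda_2+\lambda_n-b$.

Set $h=\lambda_n+\lambda_2-b/2$, which is at least $\lambda_2$ by (15). Since $|\xi|\le1$,

$$-\int_{\lambda_2}^{\lambda_n}\xi\Big(\frac1t-\frac1h\Big)dt\le\int_{\lambda_2}^h\Big(\frac1t-\frac1h\Big)dt+\int_h^{\lambda_n}\Big(\frac1h-\frac1t\Big)dt=\log\frac{h^2}{\lambda_2\lambda_n}+\frac{\lambda_2+\lambda_n-2h}h.$$

This holds also when $h>\lambda_n$, since the last oriented integral is then still nonnegative. Adding the preceding inequality divided by $h$, we obtain

$$-\int_{\lambda_2}^{\lambda_n}\xi\,\frac{dt}t\le\log\frac{h^2}{\lambda_2\lambda_n}.$$

Thus (16) gives $a\ge\lambda_1\lambda_2^2\lambda_n^2/(vh^2b)$. By (12),

$$G_E(0)\ge2\,\frac{m(\lambda_1,v)}v\,\frac{\lambda_2\lambda_n}{hb}.$$

Now $m(\lambda_1,v)/v\ge m/\lambda_2$, and $hb=(\lambda_n+\lambda_2-b/2)b\le(\lambda_n+\lambda_2)^2/2$. Therefore

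$$\tau\le\frac{(\lambda_n+\lambda_2)^2}{8m\lambda_n}\le\frac{\lambda_n+3\lambda_2}{8m}.$$

The last formula of Theorem 1 follows from the three bounds, because $\lambda_2/m\asymp\log(e\lambda_2/\lambda_1)$. ∎

## Theorem: The examples give the right order for every spectrum

To prove Theorem 2, write $L_j=\log(e\lambda_{j+1}/\lambda_j)$ and $\ell_j=\log(e\lambda_n/w_j)$. Then $1\le\ell_j\le L_j$.

For the upper bound, case 2) above gives $\tau\lesssim T_1$. Consider a run in case 1). The function $\xi$ takes both signs, and it takes the value $+1$ somewhere to the left of a point where it equals $-1$. Otherwise there would be an $h>0$ with $\xi\le0$ below $h$ and $\xi\ge0$ above $h$. Then $\int\xi(1/t-1/h)\,dt<0$, contrary to (8).

Hence there are $u\le v$ such that $\xi=1$ just below $u$, $\xi=0$ on $(u,v)$, and $\xi=-1$ just above $v$. Since $\xi$ decreases only at eigenvalues of $Q$, both points are eigenvalues, and $u$ is multiple if $u=v$. Also $u>\lambda_1$, since $\xi$ vanishes below $\lambda_1$. Thus $u\le\lambda_j\le\lambda_{j+1}\le v$ for some $j\ge2$.

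The set $\{\xi=1\}$ now has length at most $w_j$. By (15),

$$E\subset[\lambda_1/2,\ \lambda_j]\cup[\lambda_{j+1},\ \lambda_n+w_j].$$

The second interval has length between $w_j$ and $2w_j$, and its right endpoint is at most $2\lambda_n$. So (13) applies with $\ell\asymp\ell_j$ and gives $\tau\lesssim T_j$.

For the lower bound, Examples I and II and inequality (10) give

$$4N(Q)+1\ge\max\left\{\sqrt{\lambda_n/\lambda_2},\ \sqrt{\lambda_{n-1}/\lambda_1}\right\}\ge\kappa^{1/4}\ge2^{1/4}.$$

Consequently

$$N(Q)\gtrsim\sqrt{\lambda_{n-1}/\lambda_1}. \tag{17}$$

If $\lambda_n\ge20\lambda_2$, Example I gives $N(Q)\ge\lambda_n/(16m)\asymp T_1$. Otherwise $T_1\lesssim\sqrt{\lambda_2/\lambda_1}\lesssim N(Q)$ by (17).

For $j\ge2$ put $u=\lambda_j$ and $v=\lambda_{j+1}$. There are three possibilities.

1) $uv\le4\lambda_1\lambda_n$. Since $L_j\le v/u$, we have $T_j\le2(\lambda_n/v)L_j\le2\lambda_n/u\le2T_1$.

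2) $\lambda_n<u+v$. Then $\lambda_n<2v$ and $w_j<2u$, so $L_j\le\ell_j+\log2\le2\ell_j$. Hence $T_j\lesssim\sqrt{u/\lambda_1}\lesssim N(Q)$ by (17).

3) Neither inequality holds. Then Example III applies, with $u>4\lambda_1$ and $w_j/2\le\lambda_n-v\le w_j$. By (13), its cost is $\asymp T_j$.

Only the three examples were used for the lower bound, so four eigenvectors suffice. ∎

## Theorem: Nonlinear functions have the same worst case

We prove Theorem 3, taking $x^*=0$ and $f(0)=0$.

(a) Let $H_k$ be the average Hessian on the segment from $x_k$ to $x_{k+1}$. Then $g_{k+1}-g_k=t_kH_kd_k$, so (3) holds with $H_k$ in place of $Q$. On the initial level set the eigenvalues of the Hessian lie between positive constants. As in the argument of Polak and Ribière [17], this gives

$$\|g_k\|\le\|d_k\|\le C\|g_k\|,\qquad g_k^Td_k=-\gamma_k.$$

Each step therefore decreases $f$ by at least a fixed multiple of $\gamma_k$. Hence $x_k\to0$ and $H_k\to Q$.

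Fix $\rho$ with $e^{-1/N(Q)}<\rho<1$. We claim that there is an integer $J$ such that, for all large $k$, some $j$ with $1\le j\le J$ satisfies $f(x_{k+j})\le\rho^jf(x_k)$. Otherwise there are $k_i\to\infty$ with

$$f(x_{k_i+j})>\rho^jf(x_{k_i})\qquad(1\le j\le i).$$

Along a subsequence, $(x_{k_i},d_{k_i})/\|x_{k_i}\|$ converges to a start $(\hat x_0,\hat d_0)$ with both vectors nonzero. Since $H_k\to Q$ and $g_k=Qx_k+o(\|x_k\|)$, the rescaled runs converge, step by step, to the run on $q$ from this start. At each step the limit satisfies $q(\hat x_j)\ge\rho^jq(\hat x_0)>0$, so no denominator vanishes. Its cost is at least $1/\log(1/\rho)>N(Q)$, a contradiction.

Applying the claim repeatedly, and using the monotonicity of $f(x_k)$, gives $f(x_k)=O(\rho^k)$. This proves (a).

(b) Denote the given run by $(\hat x_k,\hat d_k)$ and put $y=\hat d_0$. If $y$ were an eigenvector, then $\hat s_0=0$ and the run would terminate. So the Krylov space of $Qy$ has dimension $r\ge2$.

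In the Lanczos basis of this space $Q$ is unreduced tridiagonal, and it remains so when the basis is reversed. A standard run on $q$ whose first gradient is the last basis vector therefore has gradients along the reversed basis. After scaling it, we have a standard run, denoted by bars, with $\bar x_{r-1}=y$ and $\bar x_r=0$.

We perturb this run backwards. For small $\eta>0$ put

$$x_r=\eta\hat x_1,\qquad x_{r-1}=y+\eta\hat x_1,\qquad g_r=Qx_r,\qquad g_{r-1}=Qx_{r-1}.$$

Let $d_{r-1}$ be the multiple of $y$ with $g_{r-1}^Td_{r-1}=-\gamma_{r-1}$. For $j=r-2,\dots,0$ in turn, put $p=d_{j+1}+g_{j+1}$, which is orthogonal to $g_{j+1}$. Choose $g_j$ in the affine set

$$\{g:\ g^Tg_{j+1}=0,\ \ g^Tp=-\gamma_{j+1}\},$$

taking the point nearest to $\bar g_j$ if $j\ge1$, and $g_0=-\gamma_1p/\|p\|^2$ if $j=0$. Then set

$$d_j=(\gamma_j/\gamma_{j+1})\,p,\qquad x_j=x_{j+1}-\bar t_jd_j.$$

At $\eta=0$ these rules reproduce the barred run, with $p=\bar s_j\bar d_j\ne0$. They are therefore well defined for small $\eta$, and all the data tend to the barred data as $\eta\to0$. By construction $g_j^Td_j=-\gamma_j$, $g_{j+1}^Td_j=0$ and $d_0=-g_0$. Formula (2) gives $s_j=\gamma_{j+1}/\gamma_j$, so that $-g_{j+1}+s_jd_j=d_{j+1}$.

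Let $\phi$ be a smooth cutoff function equal to $1$ near $0$. Choose its support so small that its translates to $\bar x_0,\dots,\bar x_{r-2}$ are disjoint and avoid $y$ and $0$. Put

$$f(x)=q(x)+\sum_{j=0}^{r-2}\phi(x-\bar x_j)\,(g_j-Qx_j)^Tx.$$

For small $\eta$ we have $\|\nabla^2f-Q\|\le\epsilon$ and $\nabla f(x_j)=g_j$ for $0\le j\le r$. Also $g_r^Td_{r-1}=0$, because $Q\hat x_1$ is orthogonal to $y$. By strict convexity, the standard run on $f$ from $x_0$ visits $x_1,\dots,x_r$.

Since $g_r-g_{r-1}=-Qy$, formula (2) gives $d_r=\eta\hat d_1$. All the points $\eta\hat x_k$ with $k\ge1$ lie in the region where $f=q$, so the run follows them from then on. ∎

## Conclusion

For $n\ge3$ and $\kappa\ge2$, we have found the order of the worst asymptotic cost of the continued method for every positive definite Hessian. The example of Crowder and Wolfe has an isolated smallest eigenvalue, and for spectra $1,\kappa,\kappa$ the worst start costs only about $\sqrt{\kappa/8}$ steps. A second small eigenvalue allows a cost of about $\lambda_n/(8m(\lambda_1,\lambda_2))$, which is within a constant factor of the steepest descent bound when $\lambda_2/\lambda_1$ is bounded. The transition occurs when $\lambda_2$ is of order $\sqrt{\lambda_1\lambda_n}\log\kappa$. These results concern worst starts and limiting rates. They do not estimate the length of the initial phase or the cost of a typical start.
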